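# A SHARP CONVERGENCE THRESHOLD FOR THE RESTARTED ARNOLDI APPROXIMATION OF MATRIX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let the field of values of a matrix $A$ lie in a compact convex set $K$, and let $f$ be analytic inside the level curve $|\Phi|=R>1$ of the exterior conformal map of $K$. We show that, in exact arithmetic, the restarted Arnoldi approximation of $f(A)b$ with restart length $m$ has asymptotic error factor at most $2/(R^m-R^{-1})$ per cycle, and we give an explicit error bound after every cycle. In particular, the method converges whenever $R^m\ge3$. For every $K$ with nonempty interior, no number smaller than $3$ has this property for all $m$. For entire functions of finite positive order and type we obtain a superlinear rate which is attained when $K$ is a line segment. For matrices of norm at most one we determine the worst-case factor exactly, for every $m$ and every power series with finite radius of convergence greater than one.

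**Key words.** matrix function, restarted Arnoldi method, full orthogonalization method, field of values, conformal map, superlinear convergence

**AMS subject classifications.** 65F60, 65F10, 30E10, 47A12

## 1. Introduction

The vector

$$f(A)b,\qquad A\in\mathbb C^{n\times n},\quad b\in\mathbb C^n, \tag{1.1}$$

is needed in exponential integrators, in fractional differential equations, and in many other computations with large matrices; see the survey [4]. The restarted Arnoldi method of Eiermann and Ernst [8] approximates (1.1) from a succession of Krylov spaces of a fixed dimension $m$, only one of which is stored at a time. The price of this economy is that the method may diverge. One would therefore like to know how large $m$ has to be for given $A$ and $f$, and how much speed is lost by restarting.

Eiermann and Ernst proved superlinear convergence for entire functions of order one: after $N$ matrix-vector products the error is at most $C\gamma^{N-1}/(N-1)!$, with unspecified constants $C$ and $\gamma$ [8, Theorem 4.2 and Corollary 4.3]. They also noted that other orders can be treated similarly. Their argument applies to interpolation at arbitrary nodes in the field of values $W(A)$, and for that reason it cannot detect any benefit from increasing $m$.

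Later convergence results for this method concern Hermitian matrices. Afanasjew, Eiermann, Ernst, and Güttel [1] analyzed the case $m=1$ through the limit points of the nodes. Frommer, Güttel, and Schweitzer [10] proved convergence for every $m$ when $A$ is Hermitian positive definite and $f$ is a Stieltjes function; an extension to Laplace transforms is reported in [4]. For non-Hermitian matrices with $W(A)$ in the right half-plane, convergence for Stieltjes functions is known for modified, harmonic, methods [10, 14], whereas the original method can diverge even if $A$ is normal [4, 16]. Convergence for general functions is described as an open problem in [13].

The present paper treats arbitrary matrices and all functions analytic in a neighborhood of $W(A)$. If $W(A)$ lies in a compact convex set $K$ and $f$ is analytic inside the level curve of $K$ with parameter $R$, the error is governed by the factor

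$$\rho_m(R):=\frac{2}{R^m-R^{-1}} \tag{1.2}$$

per cycle. The bounds of Beckermann and Reichel [3] for the unrestarted method decrease by $R^{-m}$ over the same $m$ steps. Relative to these, a restart thus costs a factor close to $2$ once $R^m$ is large. The proof exhibits, for each shift in the Cauchy integral, a norm in which every cycle multiplies the shifted residual by at most (1.2). It needs no information on the limiting behavior of the restart vectors, which according to [6] can be irregular even for Hermitian matrices.

Section 2 describes the method and represents the resolvent by a positive matrix measure. Section 3 contains the error bound (Theorem 3.4) and its consequences for linear systems, entire functions, and functions analytic in a half-plane. Section 4 is devoted to sharpness. There we show that the superlinear rate is attained on line segments, find the exact worst-case factor for contractions (Theorem 4.5), and prove that the constant in the sufficient condition $R^m\ge3$ is optimal for every $K$ with interior points (Theorem 4.7 and Corollary 4.8).

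## 2. Restarted Arnoldi approximations and the field of values

This section collects the known material on which the analysis rests. Throughout, arithmetic is exact and $\|b\|=1$. We write $\langle x,y\rangle=y^Hx$, $\operatorname{Re}M=(M+M^H)/2$, and $\|x\|_P=\langle Px,x\rangle^{1/2}$ for positive definite $P$. The unit circle is $\mathbb T$, the polynomials of degree at most $m$ form the space $\mathcal P_m$, and $\mathcal K_m(A,x)=\{q(A)x:q\in\mathcal P_{m-1}\}$.

### 2.1. The restarted approximation

Put $u_0=b$. The $j$th cycle performs $m$ Arnoldi steps with initial vector $u_{j-1}$ and passes the $(m+1)$st Arnoldi vector $u_j$ to the next cycle. Thus

$$u_j=p_j(A)u_{j-1},\qquad u_j\perp\mathcal K_m(A,u_{j-1}),\qquad\|u_j\|=1, \tag{2.1}$$

where $p_j$ has degree $m$ and a positive leading coefficient. These conditions determine $p_j$. Its zeros are the Ritz values of the cycle, and they lie in $W(A)$.

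Let $\pi_k=p_1\cdots p_k$, and let $I_{\pi_k}f\in\mathcal P_{km-1}$ be the Hermite interpolant of $f$ at the zeros of $\pi_k$. By [8, Theorem 2.4 and section 3], the restarted Arnoldi approximation after $k$ cycles is $[I_{\pi_k}f](A)b$. We denote its error by

$$d_k:=f(A)b-[I_{\pi_k}f](A)b,\qquad d_0:=f(A)b .$$

If a cycle ends prematurely with an invariant subspace, the approximation is exact and all our upper bounds hold trivially, so we disregard this case. The errors are unchanged by an affine change of variable applied to both $A$ and $f$.

If $f$ is analytic on and inside a contour $\Gamma$ surrounding $W(A)$, Hermite's formula and $\pi_k(A)b=u_k$ give (cf. [8, 11])

$$d_k=\frac1{2\pi i}\int_\Gamma\frac{f(z)}{\pi_k(z)}\,(zI-A)^{-1}u_k\,dz. \tag{2.2}$$

For $f(\lambda)=1/(z-\lambda)$ with $z\notin W(A)$ the error is

$$d_k=\pi_k(z)^{-1}(zI-A)^{-1}u_k. \tag{2.3}$$

### 2.2. Conformal maps of convex sets

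From now on $K$ is a compact convex set with more than one point. Let

$$\Psi(w)=cw+c_0+c_1w^{-1}+\cdots,\qquad c>0,$$

map $|w|>1$ conformally onto $\mathbb C\setminus K$, and let $\Phi$ be its inverse. The number $c$ is the capacity of $K$. The Green function is $g_K=\log|\Phi|$, extended continuously by zero to $K$. We use the same notation for closed Jordan domains, and recall that $E\subset E'$ implies $g_E\ge g_{E'}$. For $R>1$ set

$$\Omega_R:=\{z:g_K(z)<\log R\}.$$

Convexity of $K$ implies $\operatorname{Re}(1+w\Psi''/\Psi')>0$; see [15]. Since $w\Psi''/\Psi'=O(w^{-2})$, the Schwarz lemma yields $\operatorname{Re}(w\Psi''/\Psi')\ge-2/(|w|^2+1)$. Integration along rays gives the classical estimate $|\Psi'(w)|\le c(1+|w|^{-2})$. Hence $\Psi$ extends continuously to $\mathbb T$, which it maps onto $\partial K$, and

$$|\Psi(R\zeta)-\Psi(\zeta)|\le c\,(R-R^{-1}),\qquad\zeta\in\mathbb T. \tag{2.4}$$

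### 2.3. A resolvent representation

For $W(A)\subset K$ and $|w|>1$ define

$$G(w):=w\Psi'(w)\,(\Psi(w)I-A)^{-1},\qquad P(w):=\operatorname{Re}G(w). \tag{2.5}$$

The next lemma is a form of the positivity of the double layer potential, which was used by Delyon and Delyon [7] and, in connection with Faber polynomials, in [2, 3].

**Lemma 2.1.** *The matrix $P(w)$ is positive definite. There is a positive semidefinite matrix measure $\mu$ on $\mathbb T$ with $\mu(\mathbb T)=I$ such that*

$$G(w)=\int_{\mathbb T}\frac{w+\zeta}{w-\zeta}\,d\mu(\zeta),\qquad|w|>1. \tag{2.6}$$

*For each $j\ge0$, the moment $\int\zeta^j\,d\mu$ is a polynomial in $A$ of degree at most $j$.*

*Proof.* Let $\lambda\in K$ and $t\ge1$. The set $\lambda+(K-\lambda)/t$ lies in $K$, so $g_K(\lambda+t(z-\lambda))\ge g_K(z)$. Differentiating at $t=1$ with $z=\Psi(w)$ gives

$$\operatorname{Re}\frac{\Psi(w)-\lambda}{w\Psi'(w)}\ge0 .$$

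The left-hand side is harmonic and equals $1$ at infinity, so the inequality is strict. Taking $\lambda=\langle Ax,x\rangle$ for unit vectors $x$ shows that $\operatorname{Re}(G^{-1})$ is positive definite. Hence so is $P=G^H\operatorname{Re}(G^{-1})\,G$.

Since $G(\infty)=I$, the Riesz–Herglotz theorem for analytic matrix functions with positive real part gives (2.6). For $j\ge1$ the coefficient of $w^{-j}$ in (2.6) is $2\int\zeta^jd\mu$. On the other hand, $G(w)=\sum_{l\ge0}w\Psi'(w)\Psi(w)^{-l-1}A^l$ for large $|w|$, and the $l$th term is $O(w^{-l})$. Only the powers $A^l$ with $l\le j$ can therefore contribute to this coefficient. □

For any positive semidefinite matrix measure and bounded Borel functions $\phi_1,\phi_2$, the Cauchy–Schwarz inequality takes the form

$$\Big|\int\phi_1\phi_2\,d\langle\mu x,y\rangle\Big|^2\le\int|\phi_1|^2\,d\langle\mu x,x\rangle\int|\phi_2|^2\,d\langle\mu y,y\rangle. \tag{2.7}$$

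## 3. An error bound for the restarted approximation

In view of (2.2), we must estimate the vectors $u_k/\pi_k(z)$. They are the residuals of the restarted full orthogonalization method (FOM) for the system $(zI-A)x=b$. We measure them in the norm defined by $P(w)$, where $z=\Psi(w)$, and return to the Euclidean norm only after the last cycle.

### 3.1. A single cycle

The first lemma reduces the analysis of a cycle to a weighted approximation problem on the unit circle.

**Lemma 3.1.** *Let $W(A)\subset K$, $|w|>1$, $z=\Psi(w)$, $G=G(w)$, and $P=P(w)$. Let $\mu$ be any positive semidefinite matrix measure on $\mathbb T$ whose $j$th moment is a polynomial in $A$ of degree at most $j$ for each $j\ge0$. Suppose that $G=\int h\,d\mu$ with $h$ continuous, and that for some $q\in\mathcal P_{m-1}$ and $\rho>0$,*

$$|h-q|\le\rho\operatorname{Re}h\quad\text{on }\mathbb T. \tag{3.1}$$

*Then every cycle satisfies $\|u_j\|_P\le\rho\,|p_j(z)|\,\|u_{j-1}\|_P$.*

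*Proof.* Write $x=u_{j-1}$, $y=u_j$, and $p=p_j$. The quotient $(p(z)-p(\lambda))/(z-\lambda)$ is a polynomial of degree $m-1$ in $\lambda$. Consequently $p(z)Gx-Gy\in\mathcal K_m(A,x)$, and (2.1) gives

$$\langle Gy,y\rangle=p(z)\langle Gx,y\rangle .$$

The vector $(\int q\,d\mu)x$ also belongs to $\mathcal K_m(A,x)$, and so is orthogonal to $y$. Factor $h-q$ into two functions of modulus $|h-q|^{1/2}$. Then (2.7), (3.1), and $P=\int\operatorname{Re}h\,d\mu$ yield

$$|\langle Gx,y\rangle|=\Big|\int(h-q)\,d\langle\mu x,y\rangle\Big|\le\rho\,\|x\|_P\|y\|_P .$$

It follows that $\|y\|_P^2\le|\langle Gy,y\rangle|\le\rho\,|p(z)|\,\|x\|_P\|y\|_P$. □

**Lemma 3.2.** *Let $|w|=R>1$ and $h(\zeta)=(w+\zeta)/(w-\zeta)$. Then (3.1) holds with $\rho=\rho_m(R)$ for some $q\in\mathcal P_{m-1}$.*

*Proof.* After a rotation we may take $w=R$. The polynomial

$$r(\zeta)=\frac{R^2-1}{R^{2m+2}-1}\cdot\frac{(R\zeta)^{m+1}-1}{R\zeta-1}$$

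has degree $m$ and satisfies $r(R)=1$. Hence $q(\zeta)=(R+\zeta-2Rr(\zeta))/(R-\zeta)$ belongs to $\mathcal P_{m-1}$. On $\mathbb T$ we have $|R\zeta-1|=|R-\zeta|$ and $\operatorname{Re}h=(R^2-1)/|R-\zeta|^2$, so

$$|h-q|=\frac{2R\,|r(\zeta)|}{|R-\zeta|}\le\frac{2R\,(R^{m+1}+1)}{R^{2m+2}-1}\cdot\frac{R^2-1}{|R-\zeta|^2}=\rho_m(R)\operatorname{Re}h.\qquad\square$$

The matrix $P(w)$ is the same in all cycles. Lemmas 2.1, 3.1, and 3.2 therefore give the following estimate by induction on $k$.

**Proposition 3.3.** *If $W(A)\subset K$ and $|w|=R>1$, then*

$$\frac{\|u_k\|_{P(w)}}{|\pi_k(\Psi(w))|}\le\rho_m(R)^k\,\|b\|_{P(w)},\qquad k\ge1. \tag{3.2}$$

### 3.2. Convergence

We can now prove the main result. If $f$ is analytic in $\Omega_R$, let $a_j$ be the Laurent coefficients of $f\circ\Psi$ in $1<|w|<R$. For $j\ge0$ these are the Faber coefficients of $f$.

**Theorem 3.4.** *Let $W(A)\subset K$ and $R>1$, and let $f$ be analytic in a neighborhood of $\overline{\Omega}_R$. Then, for all $m\ge1$ and $k\ge1$,*

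$$\|d_k\|\le\sqrt{\frac{R+1}{R-1}}\;\Big(\frac2{R^m-R^{-1}}\Big)^{k}\Big(\sum_{j\ge km}|a_j|^2R^{2j}\Big)^{1/2}. \tag{3.3}$$

*The last factor is at most $\max_{\overline\Omega_R}|f|$ and tends to zero as $k\to\infty$.*

*Proof.* Put $Y(w)=G(w)u_k/\pi_k(\Psi(w))$. Substituting $z=\Psi(w)$, $w=Re^{i\theta}$, in (2.2) gives

$$d_k=\frac1{2\pi}\int_0^{2\pi}f(\Psi(w))\,Y(w)\,d\theta .$$

The zeros of $\pi_k$ lie in $K$, so $Y$ is analytic in $|w|>1$, and $Y(w)=O(w^{-km})$ at infinity. The mean of $w^jY(w)$ over the circle thus vanishes for all integers $j<km$, and we may replace $f\circ\Psi$ by $\sum_{j\ge km}a_jw^j$. By the Cauchy–Schwarz inequality and Parseval's identity,

$$\|d_k\|^2\le\Big(\sum_{j\ge km}|a_j|^2R^{2j}\Big)\,\frac1{2\pi}\int_0^{2\pi}\|Y(w)\|^2d\theta. \tag{3.4}$$

The kernel $h$ in (2.6) satisfies $|h|^2\le\frac{R+1}{R-1}\operatorname{Re}h$. Applying (2.7) with $\phi_1=h$ and $\phi_2=1$, we obtain $\|G(w)x\|^2\le\frac{R+1}{R-1}\|x\|_{P(w)}^2$ for every $x$. Together with (3.2), this gives

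$$\|Y(w)\|^2\le\frac{R+1}{R-1}\,\rho_m(R)^{2k}\,\langle P(w)b,b\rangle .$$

The mean of $P(w)$ over $|w|=R$ is $\operatorname{Re}G(\infty)=I$, so (3.3) follows from (3.4). The last assertion follows from Parseval's identity. □

**Corollary 3.5.** *If $W(A)\subset K$ and $f$ is analytic in $\Omega_R$, then*

$$\limsup_{k\to\infty}\|d_k\|^{1/k}\le\rho_m(R).$$

*The method converges geometrically if $R^m>2+R^{-1}$, and in particular if $R^m\ge3$. For every function analytic in a neighborhood of $W(A)$, it converges for all $b$ once $m$ is sufficiently large.*

*Proof.* Apply Theorem 3.4 with $R'<R$ and let $R'\uparrow R$. For the last statement take $K=W(A)$, the case of a scalar matrix being trivial. Any neighborhood of $K$ contains some $\Omega_R$. □

*Remark 3.6.* The proof treats the cycles one at a time. With restart lengths $m_1,\dots,m_k$, the bound (3.3) holds with $\prod_j\rho_{m_j}(R)$ in place of $\rho_m(R)^k$ and $\sum_jm_j$ in place of $km$.

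### 3.3. Special cases

#### 3.3.1. Linear systems

Let $K\supset W(A)$ lie in the open right half-plane and be symmetric about the real axis. Then $w=\Phi(0)=-R$ is negative and $\Psi'(w)>0$, so $G(w)$ is a positive multiple of $A^{-1}$. For $f(\lambda)=1/\lambda$, (2.3) and (3.2) become

$$\|d_k\|_{\operatorname{Re}A}\le\Big(\frac{2R^{-m}}{1-R^{-m-1}}\Big)^k\|A^{-1}b\|_{\operatorname{Re}A}.$$

The factor in parentheses is the one obtained by Beckermann [2] for the Euclidean residual of GMRES. Although FOM has no minimization property for non-Hermitian $A$, its error obeys the same bound in the energy norm of the Hermitian part.

#### 3.3.2. Entire functions

The next result makes the superlinear convergence of [8, Corollary 4.3] quantitative.

**Corollary 3.7.** *Let $W(A)\subset K$, let $f$ be entire, and put $N=km$. Then $\|d_k\|^{1/k}\to0$ for every $m$. If $f$ has order $\nu\in(0,\infty)$ and type $\tau<\infty$, then*

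$$\limsup_{k\to\infty}N^{1/\nu}\|d_k\|^{1/N}\le2^{1/m}\,c\,(e\nu\tau)^{1/\nu}. \tag{3.5}$$

*For $f(\lambda)=e^\lambda$, $m\ge2$, and $N\ge2c$ we have, with $\omega=\max_{z\in K}\operatorname{Re}z$,*

$$\|d_k\|\le\sqrt3\;2^k\,e^{\omega}\Big(\frac{ec}N\Big)^N. \tag{3.6}$$

*Proof.* The first claim follows from Corollary 3.5 on letting $R\to\infty$.

For (3.5), fix $\tau'>\tau$ and choose $R$ in (3.3) so that $(cR)^\nu=N/(\nu\tau')$. On $\overline\Omega_R$ we have $|z|\le cR+O(1)$, whence $|f|^{1/N}\le e^{1/\nu+o(1)}$ there. Moreover, $\rho_m(R)^{1/m}=2^{1/m}R^{-1}(1+o(1))$. This gives (3.5) with $\tau'$ in place of $\tau$, and we let $\tau'\downarrow\tau$.

For (3.6), take $R=N/c\ge2$. By (2.4), $|e^z|\le e^{\omega+N-c/R}$ on $\overline\Omega_R$. Since $k\le cR/2$ and $R^{m+1}-1\ge R^2/2$,

$$\rho_m(R)^k\le2^kR^{-N}\exp\Big(\frac k{R^{m+1}-1}\Big)\le2^kR^{-N}e^{c/R}.$$

Insert these estimates in (3.3). □

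#### 3.3.3. Functions analytic in a half-plane

The following criterion applies to Stieltjes functions, fractional powers, and the logarithm, with no modification of the method.

**Corollary 3.8.** *Let $\alpha:=\lambda_{\min}(\operatorname{Re}A)>0$, and let $f$ be analytic in the open right half-plane. The restarted Arnoldi approximation converges geometrically whenever $m\ge2.3\,\|A\|/\alpha$.*

*Proof.* We may assume that $A$ is not scalar. Take $K=W(A)$, so that $c\le\|A\|$, and $R=3^{1/m}$. Since $\alpha\le\|A\|$ and $\sinh$ is convex on $[0,\infty)$,

$$c\,(R-R^{-1})\le2\|A\|\sinh\frac{\log3}{m}\le2\alpha\sinh\frac{\log3}{2.3}<\alpha .$$

By (2.4), $\Omega_R$ lies in the right half-plane, and Corollary 3.5 applies. □

## 4. Sharpness of the error bound

Define the worst-case factor

$$\rho_m^*(K,R):=\sup\ \limsup_{k\to\infty}\|d_k\|^{1/k},$$

where the supremum extends over matrices $A$ of any order with $W(A)\subset K$, unit vectors $b$, and functions $f$ analytic in $\Omega_R$. Corollary 3.5 states that $\rho^*_m(K,R)\le\rho_m(R)$. All our lower bounds come from diagonal matrices of order $m+1$.

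### 4.1. Stationary restarts

The construction below is a complex version of a familiar one. Forsythe [9] showed that restarted conjugate gradients are two-periodic in direction on $m+1$ eigenvalues, and weights of the same kind occur in Greenbaum's worst-case examples [12].

**Lemma 4.1.** *Let $\lambda_0,\dots,\lambda_m\in\mathbb C$ be distinct, and put $\chi(\lambda)=\prod_i(\lambda-\lambda_i)$. Let $A=\operatorname{diag}(\lambda_0,\dots,\lambda_m)$, and let $b$ be a unit vector with $|b_i|^2$ proportional to $1/|\chi'(\lambda_i)|$. Then $p_j=p$ for all $j$, where*

$$p(\lambda)=\chi(\lambda)\sum_{i=0}^m\frac1{|\chi'(\lambda_i)|\,(\lambda-\lambda_i)} \tag{4.1}$$

*is the polynomial in $\mathcal P_m$ with $p(\lambda_i)=\chi'(\lambda_i)/|\chi'(\lambda_i)|$. For $f(\lambda)=1/(z-\lambda)$ with $z\notin W(A)$,*

$$\|d_k\|=|p(z)|^{-k}\,\|d_0\|. \tag{4.2}$$

*Proof.* The leading coefficient of $p$ is $\sum_i1/|\chi'(\lambda_i)|>0$, and $p(A)$ is diagonal and unitary. For $q\in\mathcal P_{m-1}$, the inner product $\langle q(A)b,p(A)b\rangle$ is a multiple of $\sum_iq(\lambda_i)/\chi'(\lambda_i)$. This sum is a divided difference of order $m$ of $q$, so it vanishes. Thus $p_1=p$ by (2.1). The entries of $u_1=p(A)b$ have the same moduli as those of $b$, so the argument repeats in every cycle. Finally, (4.2) follows from (2.3). □

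To handle functions other than resolvents we use expansions in powers of $p$, known as Jacobi series [17].

**Lemma 4.2.** *In the setting of Lemma 4.1, let $f$ be analytic near $W(A)$, and suppose that $\delta:=\limsup\|d_k\|^{1/k}$ is finite. There are polynomials $q_k\in\mathcal P_{m-1}$ and a constant $C$ with*

$$|q_k(z)|\le C(1+|z|)^{m-1}\big(\|d_k\|+\|d_{k+1}\|\big),\qquad z\in\mathbb C, \tag{4.3}$$

*such that $F=\sum_{k\ge0}q_kp^k$ is analytic in $\{z:\delta|p(z)|<1\}$ and coincides with $f$ near each zero of $p$.*

*Proof.* The interpolation conditions give $I_{p^{k+1}}f-I_{p^k}f=q_kp^k$ with $q_k\in\mathcal P_{m-1}$, where $I_{p^0}f=0$. As $p(A)$ is unitary, $\|q_k(A)b\|=\|d_k-d_{k+1}\|$. Since $q\mapsto\|q(A)b\|$ is a norm on $\mathcal P_{m-1}$, we obtain (4.3), and the series converges locally uniformly in the stated set. For every $k$, both $F-I_{p^k}f$ and $f-I_{p^k}f$ vanish to order at least $k$ at each zero of $p$. Hence $F$ and $f$ have the same Taylor series there. □

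### 4.2. Line segments

The next result shows that the numerator $2$ in (1.2) cannot be reduced for any $m$, and that (1.2) is attained for $m=1$.

**Proposition 4.3.** *Let $K$ be a line segment and $m\ge1$. Then*

$$\frac2{R^m-R^{-m}}\le\rho_m^*(K,R)\le\frac2{R^m-R^{-1}},\qquad R>1.$$

*Moreover, there are a normal matrix $A$ with $W(A)=K$ and a vector $b$ for which (3.5) is an equality for every entire function of finite positive order and type.*

*Proof.* An affine change of variable leaves $c\tau^{1/\nu}$ unchanged, so we may take $K=[-1,1]$ and $c=1/2$. Choose $\lambda_i=\cos(i\pi/m)$ in Lemma 4.1. The sign of $\chi'(\lambda_i)$ is $(-1)^i$, and hence $p$ is the Chebyshev polynomial $T_m$. We have $T_m(\Psi(w))=(w^m+w^{-m})/2$, which has modulus $(R^m-R^{-m})/2$ when $|w|=R$ and $w^m$ is purely imaginary. The lower bound now follows from (4.2).

Next let $f$ be entire, and let $L$ exceed the left-hand side of (3.5). In Lemma 4.2 we have $\delta=0$ and $F=f$. Fix $L'>2^{1-1/m}L$. Because $T_m$ has leading coefficient $2^{m-1}$, (4.3) gives, for large $|z|$,

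$$|f(z)|\le C'|z|^{m-1}\Big(1+\sum_{N\ge1}\big(L'N^{-1/\nu}|z|\big)^N\Big).$$

By the coefficient formulas for order and type [5, section 2.2], the power series on the right has order $\nu$ and type $(L')^\nu/(e\nu)$. Therefore $L'\ge(e\nu\tau)^{1/\nu}$. Letting $L'$ and $L$ decrease to their lower limits gives the reverse of (3.5). □

### 4.3. Contractions

On the unit circle, the extremal examples belong to the following family.

**Lemma 4.4.** *For $0<a<1$, the polynomial*

$$\chi_a(\zeta)=\zeta^{m-1}(\zeta-a)^2+(1-a\zeta)^2$$

*has $m+1$ simple zeros $\zeta_0,\dots,\zeta_m$, all on $\mathbb T$. For these nodes the polynomial (4.1) is*

$$\hat p_a(\zeta)=\frac{\zeta^{m-1}(\zeta-a)-a(1-a\zeta)}{1-a^2}.$$

*If $m\ge2$, then $\chi_a$ is monic and*

$$\sum_i\frac1{|\chi_a'(\zeta_i)|}=\frac1{1-a^2},\qquad\Big|\sum_i\zeta_i^{-l}\Big|\le l+2\quad(l\ge1). \tag{4.4}$$

*Proof.* Write $\chi_a=(1-a\zeta)^2(1+B)$, where $B(\zeta)=\zeta^{m-1}(\zeta-a)^2/(1-a\zeta)^2$ is a Blaschke product of degree $m+1$. Since $\zeta B'/B>0$ on $\mathbb T$, the equation $B=-1$ has $m+1$ simple roots there, and $\chi_a'(\zeta_i)$ is a positive multiple of $-(1-a\zeta_i)^2/\zeta_i$. Thus

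$$\frac{\chi_a'(\zeta_i)}{|\chi_a'(\zeta_i)|}=-\frac{1-a\zeta_i}{\zeta_i-a}=\hat p_a(\zeta_i),$$

where the last step uses the identity $(\zeta-a)\hat p_a=\chi_a/(1-a^2)-(1-a\zeta)$. As $\chi_a$ has a positive leading coefficient, $\hat p_a$ is the polynomial (4.1).

Let $m\ge2$. Comparing leading coefficients in (4.1) gives the first part of (4.4). Near $\zeta=0$,

$$-\sum_{l\ge1}\frac{\zeta^l}l\sum_i\zeta_i^{-l}=\log\chi_a(\zeta)=2\log(1-a\zeta)+O(\zeta^{m-1}).$$

The $l$th power sum therefore equals $2a^l$ for $l\le m-2$. For $l\ge m-1$ its modulus is at most $m+1\le l+2$. □

**Theorem 4.5.** *Let $f$ be given by a power series about $0$ with radius of convergence $R\in(1,\infty)$, and put $s=R-\sqrt{R^2-1}$. Then, for every $m\ge1$,*

$$\max_{\|A\|\le1,\ \|b\|=1}\ \limsup_{k\to\infty}\|d_k\|^{1/k}=\sigma_m(R):=\frac{2s}{R^{m-1}-s^2}.$$

*The maximum is over matrices of all orders and is attained by a unitary matrix of order $m+1$.*

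*Proof.* We shall use the identities

$$1+s^2=2sR,\qquad1-sR=s(R-s),\qquad1-s^2=2s(R-s),\qquad(R-s)^2=R^2-1 .$$

*Upper bound.* Let $K$ be the closed unit disk, so that $G(w)=w(wI-A)^{-1}$. Since $\|A\|\le1$, the function $(wI+A)(wI-A)^{-1}$ has positive real part in $|w|>1$. Its Herglotz measure $\tilde\mu$ has the moments $A^j$, $j\ge0$, and $G(w)=\int h\,d\tilde\mu$ with $h(\zeta)=w/(w-\zeta)$.

We claim that, for any $R>1$ and $|w|=R$, this $h$ satisfies (3.1) with $\rho=\sigma_m(R)$. We may take $w=R$. Then

$$\operatorname{Re}h(\zeta)=\frac{R\,|1-s\zeta|^2}{2s\,|R-\zeta|^2},\qquad\zeta\in\mathbb T .$$

Put $\beta=s^2R^{1-m}<1$ and $Q(\zeta)=\zeta^{m-1}(\zeta-s)^2-\beta(1-s\zeta)^2$. The identities above give $Q(1/R)=0$ and $Q(R)=(R^2-1)R^{m-1}(1-\beta^2)$. Hence

$$r(\zeta)=\frac{Q(\zeta)}{(R\zeta-1)\,R^{m-1}(1-\beta^2)}$$

lies in $\mathcal P_m$ and has $r(R)=1$, so that $q=R(1-r)/(R-\zeta)\in\mathcal P_{m-1}$. On $\mathbb T$ we have $|Q|\le(1+\beta)|1-s\zeta|^2$, and therefore

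$$|h-q|=\frac{R\,|r(\zeta)|}{|R-\zeta|}\le\frac{R\,|1-s\zeta|^2}{R^{m-1}(1-\beta)\,|R-\zeta|^2}=\sigma_m(R)\operatorname{Re}h .$$

This proves the claim. By Lemma 3.1, applied with $\tilde\mu$, the estimates (3.2) and (3.3) hold for contractions with $\sigma_m$ in place of $\rho_m$. Applying (3.3) on circles whose radii increase to the radius of convergence gives the upper bound.

*Lower bound.* The function $f$ has a singular point on $|z|=R$, and after a rotation we may assume that it is $z=R$. Use Lemma 4.1 with the nodes of Lemma 4.4 for $a=s$. The polynomial $\hat p_s$ is increasing on $[s,\infty)$, and

$$\hat p_s(s)=-s<0,\qquad\hat p_s(1)=\frac{1-s}{1+s}>0,\qquad\hat p_s(R)=\frac1{\sigma_m(R)}.$$

It thus has a zero $\vartheta\in(s,1)$, and $0\le\hat p_s\le1/\sigma_m(R)$ on $[\vartheta,R]$. Suppose that $\limsup\|d_k\|^{1/k}<\sigma_m(R)$. Then the function $F$ of Lemma 4.2 is analytic in a convex neighborhood of $[\vartheta,R]$ and equals $f$ near $\vartheta$. It continues $f$ analytically to $z=R$, a contradiction. □

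For example, $\sigma_1(R)=(R^2-1)^{-1/2}$. With restart length one, the method converges for all contractions if $R>\sqrt2$, and it diverges for some unitary matrix of order two if $1<R<\sqrt2$.

### 4.4. Convex sets with interior points

We now transplant the nodes of Lemma 4.4 to a general convex set. Since $\partial K$ need not be smooth, we first inscribe an analytic curve whose Green function is close to $g_K$, in the relative sense, along a path ending on $\partial K$.

**Lemma 4.6.** *Let $K$ have nonempty interior, and let $\varepsilon>0$. There are a point $\zeta_*\in\mathbb T$ and a compact set $S\subset K$, bounded by a regular analytic Jordan curve, such that*

$$g_S(\Psi(R\zeta_*))\le\log R+\varepsilon\,(R-R^{-1}),\qquad R>1. \tag{4.5}$$

*Proof.* Choose an interior point of $K$ and a boundary point nearest to it. After an affine change of variable these are $0$ and $1$. Then $K=\{te^{i\theta}:0\le t\le\xi(\theta)\}$, where $\xi$ is continuous and $\xi\ge1=\xi(0)$. Choose $\zeta_*$ with $\Psi(\zeta_*)=1$.

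For $j\ge4$ take a real trigonometric polynomial $\varphi_j$ with

$$0\le\frac{\xi(\theta)-1}{1-\cos\theta+1/j}-\varphi_j(\theta)\le\frac1j,$$

and put $\xi_j=1+(1-\cos\theta)\varphi_j$. Then $\max\{\frac12,\cos\theta\}\le\xi_j\le\xi$. Moreover,

$$\xi-\xi_j\le\frac{\xi-1}{1+j(1-\cos\theta)}+\frac2j,$$

which tends to zero uniformly because $\xi$ is continuous and $\xi(0)=1$.

The set $S_j=\{te^{i\theta}:0\le t\le\xi_j(\theta)\}\subset K$ is bounded by a regular analytic Jordan curve. It contains the disk $D=\{|z-\frac12|\le\frac12\}$, and it contains $t_jK$ for some numbers $t_j\to1$. For $z\in K$ it follows that

$$0\le g_{S_j}(z)\le g_D(z),\qquad g_{S_j}(z)\le g_K(z/t_j)\to0. \tag{4.6}$$

For $E=D$ or $E=S_j$, the function $g_E(\Psi(w))-\log|w|$ is harmonic in $|w|>1$, including infinity, and continuous up to $\mathbb T$. Poisson's formula gives

$$g_E(\Psi(R\zeta_*))-\log R=\frac{R^2-1}{2\pi}\int_{\mathbb T}\frac{g_E(\Psi(\zeta))}{|R\zeta_*-\zeta|^2}\,|d\zeta|. \tag{4.7}$$

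For $E=D$ the left-hand side is $O(R-1)$ as $R\downarrow1$, by (2.4) and because $g_D$ is Lipschitz with $g_D(1)=0$. Fatou's lemma shows that $g_D(\Psi(\zeta))/|\zeta_*-\zeta|^2$ is integrable over $\mathbb T$. By (4.6) and dominated convergence,

$$\frac1{2\pi}\int_{\mathbb T}\frac{g_{S_j}(\Psi(\zeta))}{|\zeta_*-\zeta|^2}\,|d\zeta|\le\varepsilon$$

for large $j$. Since $|R\zeta_*-\zeta|^2\ge R|\zeta_*-\zeta|^2$, (4.7) now yields (4.5) with $S=S_j$. □

**Theorem 4.7.** *For every compact convex set $K$ with nonempty interior and every $x>1$,*

$$\lim_{m\to\infty}\rho_m^*(K,x^{1/m})=\frac2{x-1}.$$

*The same limit is obtained if the supremum defining $\rho_m^*$ is restricted to normal matrices of order $m+1$ and functions $f(\lambda)=1/(z-\lambda)$.*

*Proof.* The upper bound follows from $\rho_m(x^{1/m})\to2/(x-1)$.

For the lower bound fix $\varepsilon>0$, and take $S$ and $\zeta_*$ from Lemma 4.6. Let $m\ge2$ and $0<a<1$. Below, $C$ denotes constants depending only on $S$. Put

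$$R=x^{1/m},\qquad z=\Psi(R\zeta_*),\qquad t=e^{g_S(z)}>1 .$$

By (4.5), as $m\to\infty$,

$$t\to1,\qquad\limsup t^m\le y:=x^{1+2\varepsilon}. \tag{4.8}$$

Let $\psi(w)=\kappa w+\cdots$ be the exterior conformal map of $S$, with the variable rotated so that $\psi(t)=z$. We apply Lemma 4.1 with $\lambda_i=\psi(\zeta_i)$, where the $\zeta_i$ are the zeros of $\chi_a$. These nodes lie in $K$, so $W(A)\subset K$. The function $1/(z-\lambda)$ is analytic in $\Omega_R$, and (4.2) gives

$$\rho_m^*(K,R)\ge1/|p(z)|. \tag{4.9}$$

It remains to compare $p(z)$ with $\hat p_a(t)$. As $\partial S$ is analytic, $\psi$ extends univalently to $|w|>r_0$ for some $r_0<1$. We therefore have the Grunsky expansion

$$L(w,\zeta):=\log\frac{\psi(w)-\psi(\zeta)}{\kappa\,(w-\zeta)}=\sum_{j,l\ge1}c_{jl}\,w^{-j}\zeta^{-l},\qquad|c_{jl}|\le Cr_1^{\,j+l},$$

with a fixed $r_1\in(r_0,1)$. The moduli $|c_{jl}|$ do not depend on the rotation. Set $\Lambda(w)=\sum_iL(w,\zeta_i)$. By (4.4), the coefficient of $w^{-j}$ in $\Lambda$ has modulus at most $Cr_1^j$. Since $|w^{-j}-\zeta^{-j}|\le j|w-\zeta|$ for $|w|,|\zeta|\ge1$, both $L$ and $\Lambda$ are bounded and Lipschitz for arguments of modulus at least one, with constants independent of $m$ and $a$.

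By the definition of $L$,

$$\chi(\psi(w))=\kappa^{m+1}\chi_a(w)e^{\Lambda(w)},\qquad\psi'(\zeta)=\kappa e^{L(\zeta,\zeta)},\qquad z-\lambda_i=\kappa\,(t-\zeta_i)e^{L(t,\zeta_i)} .$$

The first two identities give $\chi'(\lambda_i)=\kappa^m\chi_a'(\zeta_i)e^{\Lambda(\zeta_i)-L(\zeta_i,\zeta_i)}$. Substitution in (4.1) yields

$$|p(z)|=\Big|\chi_a(t)\sum_i\frac{e^{U(\zeta_i)}}{|\chi_a'(\zeta_i)|\,(t-\zeta_i)}\Big|,$$

where

$$U(\zeta)=\Lambda(t)-L(t,\zeta)-\operatorname{Re}\big[\Lambda(\zeta)-L(\zeta,\zeta)\big].$$

The number $U(t)$ is purely imaginary, and $|e^{U(\zeta_i)}-e^{U(t)}|\le C|t-\zeta_i|$. Replacing $e^{U(\zeta_i)}$ by $e^{U(t)}$ and using Lemma 4.4, we obtain

$$|p(z)|\le\hat p_a(t)+C\chi_a(t)\sum_i\frac1{|\chi_a'(\zeta_i)|}=\hat p_a(t)+C\,\frac{\chi_a(t)}{1-a^2}.$$

Here $\hat p_a(t)$ and $\chi_a(t)$ are positive because $t>1$. For fixed $a$, (4.8) now implies

$$\limsup_{m\to\infty}|p(z)|\le\frac{y-a}{1+a}+C\,(y+1)\,\frac{1-a}{1+a}.$$

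The right-hand side tends to $(y-1)/2$ as $a\uparrow1$. By (4.9), $\liminf_m\rho_m^*(K,x^{1/m})\ge2/(y-1)$. Finally let $\varepsilon\downarrow0$. Only normal matrices of order $m+1$ and resolvent functions have been used. □

**Corollary 4.8.** *Let $K$ have nonempty interior, and let $1<x<3$. There is an $R_0>1$ with the following property. Whenever $1<R\le R_0$ and $R^m\le x$, the error grows geometrically for some normal matrix $A$ of order $m+1$ with $W(A)\subset K$, some $b$, and some $f$ analytic in $\Omega_R$.*

*Proof.* We have $2/(x-1)>1$ and $\Omega_R\subset\Omega_{x^{1/m}}$. The examples in the proof of Theorem 4.7 therefore settle all $m\ge m_1$, where $m_1$ depends only on $K$ and $x$.

For the finitely many $m<m_1$, normalize $K$ as in the proof of Lemma 4.6, so that it contains the unit disk. The point $z=\Psi(R\zeta_*)$ satisfies $|z|>1$ and tends to $1$ as $R\downarrow1$. For $f(\lambda)=1/(z-\lambda)$, the unitary matrix of Theorem 4.5 gives the factor $\sigma_m(|z|)$ per cycle, and this tends to infinity as $|z|\downarrow1$. □

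By Corollaries 3.5 and 4.8, when $K$ has interior points, the smallest restart length that guarantees convergence for all $A$ with $W(A)\subset K$, all $b$, and all $f$ analytic in $\Omega_R$ is

$$\frac{\log3+o(1)}{\log R}\qquad(R\downarrow1).$$

## 5. Conclusions

The restarted Arnoldi method converges for every function analytic near the field of values, provided the restart length is at least $\log3/\log R$, where $R$ is the conformal level up to which the function is analytic. For every convex enclosure with interior points this length is asymptotically necessary as $R\downarrow1$, already for normal matrices. For entire functions of finite positive order and type, the restart length enters the superlinear rate (3.5) only through the factor $2^{1/m}$, and this rate is attained on line segments. For contractions the worst-case factor is known exactly at every restart length. We have not determined $\rho_m^*(K,R)$ exactly for fixed $m$ and general $K$, and we have not considered rounding errors.
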